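# HOW FAR THE KULLBACK LOWER BOUND CAN BE RAISED IN SMOOTH REGRESSION TYPE PROBLEMS

Claude

*Autonomous unpublished manuscript*

Let $X$ be uniform on $[0,1]^d$ and let $Y$ given $X=x$ have law $P_{\theta(x)}$, where $\theta$ is $q$-smooth with values in a cube. When the information in the family $\{P_t\}$ degenerates to order $K$, the argument of Yatracos (1988) bounds the $L_r$ minimax risk below by $n^{-q/(Kq+d)}$. For smooth families and $1\le r<\infty$, we show that this order is always attained if $K\le4$. If $K>4$, the largest possible risk is $n^{-\beta+o(1)}$ with $\beta=q/(Kq+Kd/4)$. The extremal family is normal and has $6d+7$ parameters. Its Kullback information is uniformly within a factor arbitrarily close to 1 of that of a family attaining the 1988 bound. Among normal families with polynomial mean, identity covariance and even order $K\ge6$, the largest risk is $n^{-\beta}\exp(-c\sqrt{\log n})$, up to the value of $c>0$.

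*Key words and phrases.* Regression type problem, minimax risk, Kullback information, singular model, moment matching, semialgebraic set.

**1. Introduction.** In a regression type problem one observes independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$, the law of $Y_i$ given $X_i=x$ being the member $P_{\theta(x)}$ of a known family. The function $\theta$ is $q$-smooth on $[0,1]^d$ and need not be a conditional mean. Using Fano's lemma, Yatracos (1988) showed that if a perturbation of size $\varepsilon$ carries Kullback information $O(\varepsilon^K)$, then the $L_r$ minimax risk is at least of order $n^{-q/(Kq+d)}$. For $K=2$ this is the rate of Stone (1982). Larger values of $K$ occur when the Fisher information is singular, as in finite mixtures [Ho and Nguyen (2016), Heinrich and Kahn (2018)]. We ask how much the bound can be raised when the design is uniform and the family is smooth and exactly of order $K$, in the sense of Section 2.

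General upper bounds come from entropy; see Birgé (1983, 2006), Yatracos (1989) and Bilodeau, Foster and Roy (2023). Ray and Schmidt-Hieber (2016) and Baraud and Chen (2020) study the effect on rates of a nonlinear link or parametrization of a scalar parameter. In singular models the usual route is to estimate the conditional density and then invert, as in Do, Do and Nguyen (2022). For a family that is Lipschitz in Hellinger distance, this gives $n^{-q/(2q+d)}$ for the density, hence $n^{-q/(Kq+Kd/2)}$ for $\theta$ in $L_K$. Thus the known methods place the coefficient of $d$ between $1$ and $K/2$. We know of no earlier determination of its worst value for smooth families.

That value is $\max(1,K/4)$. Theorem 1 constructs, for every $K>4$, $q$ and $d$, a normal family with $6d+7$ parameters whose risk is at least
$$c\,n^{-\beta}\exp\big(-(8/K)\sqrt{\log n}\big),\qquad \beta=\frac{q}{Kq+Kd/4}.$$
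Theorem 2 gives the upper bound $Cn^{-q/(Kq+d\max(1,K/4))}$ for all smooth families of order $K$. Corollary 2 shows that knowing the entire Kullback function to within one percent does not determine the minimax exponent. Finally, a factor of the form $\exp(-c\sqrt{\log n})$ is really present: Theorem 3 gains such a factor for every normal family with polynomial mean and order $K>4$. Our examples have a vector parameter, and we do not determine the worst case for a scalar parameter when $K>4$.

The number 4 arises as follows. Averaging a smooth family over a parameter ball of radius $\delta$ moves it only by $\delta^2$. Oscillations of amplitude $\delta$ in a nuisance function can therefore conceal a change $\varepsilon$ only if $\delta^2\gtrsim\varepsilon^{K/2}$. This permits $\delta$ much smaller than $\varepsilon$ exactly when $K>4$.

To conceal the change we use priors with matching moments, a method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Wang, Brown, Cai and Levine (2008) used it to hide a variance behind a rough mean. The loss there occurs only at low smoothness, whereas ours occurs for every $q$. Our priors exist because an intersection of two half-planes is hard to represent by the sign of a polynomial [Minsky and Papert (1969)]. Lemma 2 is a continuous form of the sharp bound of Sherstov (2013), for which we give a short proof through amoebas. Lemma 3 extends the opposite construction of Newman (1964) and Beigel, Reingold and Spielman (1995) to semialgebraic families. The estimators are built from tests, in the manner of Le Cam and Birgé.

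**2. Notation. Tools. The bounds.** Let $\mathscr X=[0,1]^d$ and $T=[0,1]^p$. We write $|\cdot|$ for the maximum norm on $R^p$ and $\|\cdot\|$ for Euclidean norms. Let $q=\ell+\alpha$, with $\ell\ge0$ an integer and $0<\alpha\le1$, and fix $L>0$. The class $\Theta$ consists of the maps $\theta:\mathscr X\to T$ whose partial derivatives of orders $1,\dots,\ell$ are bounded by $L$, those of order $\ell$ being $\alpha$-Hölder with constant $L$. The $X_i$ are independent and uniform on $\mathscr X$, and
$$\mathscr R_n(r)=\inf_{\hat\theta}\sup_{\theta\in\Theta}E_\theta\|\hat\theta-\theta\|_r .$$
The measures $P_t$, $t\in T$, have positive, jointly measurable densities $f_t$ with respect to a $\sigma$-finite measure. Their Kullback information is $I(s,t)$, and $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Positive constants $c,C$ may change from line to line and do not depend on $n$. Risk bounds are asserted for all large $n$.

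DEFINITION. The family has *order* $K\ge2$ if

(A) $h^2(P_s,P_t)\ge c|s-t|^K$ for all $s,t\in T$;

(B) on some nondegenerate segment $\{t_0+ae:0\le a\le1\}\subset T$ we have $I(t_0+ae,t_0+a'e)\le C\max(a,a')^K$.

DEFINITION. The family is *smooth* if there are $R^p$-valued functions $\dot f_t$ such that
$$\int\frac{(f_s-f_t-(s-t)\cdot\dot f_t)^2}{f_t}\le C|s-t|^4\qquad\text{whenever }|s-t|\le c.$$

By a *normal family* we mean $P_t=N(F(t),\mathrm{Id})$, with $F:T\to R^D$ twice continuously differentiable. It is smooth by Taylor's formula. Also $I(s,t)=\|F(s)-F(t)\|^2/2$ and $h^2=1-e^{-I/4}$, so (A) is equivalent to $\|F(s)-F(t)\|\ge c|s-t|^{K/2}$.

YATRACOS'S BOUND [Yatracos (1988), proof of Corollary 2]. *Under* (B), $\mathscr R_n(r)\ge cn^{-q/(Kq+d)}$ *for* $1\le r<\infty$.

The published hypothesis is $I(s,t)\le C|s-t|^K$ for all pairs, which for $K>2$ forces the family to be constant. The proof, applied to $t_0$ plus $e$ times a sum of nonnegative bumps, uses only (B).

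LE CAM'S LEMMA [Le Cam (1986), Chapter 16; Ghosal and van der Vaart (2017), Appendix D]. *If two dominated convex sets of probability measures satisfy $h^2(P,Q)\ge\eta$ for all $P$ in the first and $Q$ in the second, there is a test between them, based on $n$ i.i.d. observations, with all error probabilities at most $e^{-n\eta}$.*

THE PASSARE–RULLGÅRD THEOREM [Passare and Rullgård (2004)]. *For a nonzero polynomial $P$ in two complex variables, the amoeba $\{(\log|z|,\log|w|):P(z,w)=0,\ zw\ne0\}$ has area at most $\pi^2$ times the area of the Newton polygon of $P$.*

BRÖCKER'S THEOREM [Bröcker (1994); see also van den Dries (1997)]. *Let $O$ be a convex subring of a real closed field. Its residue field is real closed, and the residue map sends any semialgebraic set contained in $O^\nu$ onto a semialgebraic set over the residue field.*

We also use three facts valid over any real closed field [Bochnak, Coste and Roy (1998), Chapter 2]. Sets defined by first-order formulas are semialgebraic (Tarski–Seidenberg). A closed semialgebraic set has the form $\{\max_i\min_j g_{ij}\ge0\}$ for finitely many polynomials $g_{ij}$. A continuous semialgebraic function attains its maximum on a nonempty closed bounded semialgebraic set.

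We now define the extremal family. For $u\in R^6$ put
$$G(u)=\big(u_1^2+u_3^2-u_4^2,\ \ u_2^2+u_3^2-u_4^2,\ \ u_3^2-u_4^2-u_5^2+u_6^2,\ \ u_1u_2,\ \ u_3u_4,\ \ u_5u_6\big)$$
and $H(u)=u_3^2-u_5^2$. Let $K>4$ and $p=6d+7$, and write $t=(u^{(0)},\dots,u^{(d)},v)$ with $u^{(l)}\in[0,1]^6$ and $v\in[0,1]$. For $\lambda\ge0$, let $\mathscr F_\lambda$ be the normal family with mean
$$F_\lambda(t)=\Big(G(u^{(0)}),\dots,G(u^{(d)}),\ v^{K/2}+\lambda\sum_{l=0}^dH(u^{(l)})\Big),$$
and let $I_\lambda$ be its Kullback information. For even $K$ the mean is a polynomial.

LEMMA 1. *There are $\lambda_0\in(0,1]$ and $C$ such that, for $0\le\lambda\le\lambda_0$, the family $\mathscr F_\lambda$ has order $K$ and*
$$|I_\lambda(s,t)/I_0(s,t)-1|\le C\lambda\qquad\text{for all }s\ne t.$$

PROOF. Let $z_j=u_{2j-1}+iu_{2j}$. The squares $u_{2j-1}^2$ and $u_{2j}^2$ equal $(|z_j^2|\pm\operatorname{Re}z_j^2)/2$, so they are Lipschitz functions of $z_j^2$. The identities
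$$z_1^2=G_1-G_2+2iG_4,\qquad z_2^2=G_1-u_1^2+2iG_5,\qquad z_3^2=G_1-u_1^2-G_3+2iG_6$$
then show that all the $u_j^2$, and hence $H$, are Lipschitz functions of $G$. Therefore the increments of $F_\lambda-F_0$ are at most $C\lambda$ times those of $F_0$ in norm, which gives the inequality.

Since $|a-a'|^m\le|a^m-a'^m|$ for $a,a'\ge0$ and $m\ge1$, we also have $\|F_0(s)-F_0(t)\|\ge c|s-t|^{K/2}$. So (A) holds for small $\lambda$. Condition (B) holds on the $v$-axis. □

LEMMA 2. *Let $k\ge1$ be an integer, $\Lambda=e^{3k}$ and $S_1=[1,\Lambda]^2$. Let $S_0$ be the union of the three other squares obtained from $S_1$ by changing signs of coordinates. There are finitely supported probability measures $\pi_0$ on $S_0$ and $\pi_1$ on $S_1$ whose moments of total order at most $k$ agree.*

PROOF. Otherwise the convex hulls of the two sets of moment vectors are compact and disjoint. Then some real polynomial $P$ of degree at most $k$ is positive on $S_1$ and negative on $S_0$. Its amoeba has area at most $\pi^2k^2/2<(\log\Lambda)^2$. So there is $(x,y)\in S_1$ such that $P$ has no zero on the torus $|z|=x$, $|w|=y$.

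On that torus $P=z^aw^be^{g}$, with integers $a,b$ and $g$ continuous. As $P$ is real, $g(\bar z,\bar w)-\overline{g(z,w)}$ takes values in $2\pi iZ$, and is therefore constant. At the four points $(\pm x,\pm y)$ it equals $2i\operatorname{Im}g$, so the real number $e^g$ has the same sign at all four. The product of the four values $P(\pm x,\pm y)$ is thus positive. But exactly three of them are negative. □

THEOREM 1. *Let $K>4$, $0<\lambda\le\lambda_0$ and $\beta=q/(Kq+Kd/4)$. For the family $\mathscr F_\lambda$, every $q>0$ and $1\le r\le\infty$,*
$$\mathscr R_n(r)\ge c\,n^{-\beta}\exp\big(-(8/K)\sqrt{\log n}\big).$$
*The bound holds for estimating the coordinate $v$ alone, even when $v$ is known to be constant.*

PROOF. Put
$$k=\lceil\sqrt{\log n}\rceil,\qquad \Lambda=e^{3k},\qquad w^{4q+d}=\frac{e^{-2k}}{4n},\qquad \delta=c_1w^q\Lambda^{-1/2},$$
with $c_1\le1$ a small constant. For $z=(z_1,z_2)\in S_0\cup S_1$, let $m=\min(z_1,z_2)$. Define $u(z)\in[0,\sqrt{2\Lambda}]^6$ by requiring its squared coordinates to be
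$$z_1-m,\quad z_2-m,\quad m_+,\quad(-m)_+,\quad(m-1)_+,\quad(1-m)_+ .$$
Substitution gives
$$G(u(z))=(z_1,z_2,1,0,0,0),\qquad H(u(z))=\iota\qquad\text{for }z\in S_\iota,\ \iota=0,1.\tag{1}$$

Let $\phi\in C^\infty(R^d)$ be positive on $(0,1)^d$ and zero elsewhere. For $0\le l\le d$ and $j\in Z^d$, put
$$\phi_{lj}(x)=\phi\Big(\frac xw-j-\frac{l}{d+1}(1,\dots,1)\Big),\qquad \psi_{lj}=\phi_{lj}\Big(\sum_{l',j'}\phi_{l'j'}^2\Big)^{-1/2}.$$
Each coordinate of $x$ lies on a grid hyperplane for at most one $l$, and there are $d+1$ values of $l$. The sum is therefore a fixed positive smooth periodic function of $x/w$. We have $\sum\psi_{lj}^2=1$, and for fixed $l$ the $\psi_{lj}$ are positive on disjoint open cubes of side $w$. At most $Cw^{-d}$ of the cubes meet $\mathscr X$.

Under hypothesis $\iota\in\{0,1\}$, draw the $Z_{lj}$ independently from $\pi_\iota$ and let $\theta$ have components
$$u^{(l)}(x)=\delta\sum_j\psi_{lj}(x)\,u(Z_{lj}),\qquad v(x)=(1-\iota)v_0,\qquad v_0=(\lambda\delta^2)^{2/K}.$$
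The bumps have height at most $\sqrt2c_1w^q$, so $\theta\in\Theta$ if $c_1$ is small. Both $G$ and $H$ are homogeneous of degree two. By (1),
$$G(u^{(l)}(x))=\delta^2\sum_j\psi_{lj}(x)^2\,(Z_{lj},1,0,0,0),$$
and the last coordinate of $F_\lambda(\theta(x))$ equals $\lambda\delta^2$ for all $x$, under both hypotheses.

Since $nw^d\ge n^c$, with probability tending to 1 every cube holds at most $2nw^d$ design points. Condition on such a design. Only the first two coordinates of each block of the responses are informative, and they split into independent groups indexed by $(l,j)$. A group has a sufficient statistic with conditional law $N(sZ_{lj},\mathrm{Id}_2)$, where $s^2=\delta^4\sum_i\psi_{lj}(X_i)^4$. Moreover,
$$\|sZ_{lj}\|^2\le 2\Lambda^2\cdot2nw^d\delta^4\le e^{-2k}.$$

Let $g_\iota$ be the density of this statistic under hypothesis $\iota$, and let $\varphi$ be the standard normal density on $R^2$. Expanding the identity $\int\varphi(y-a)\varphi(y-a')/\varphi(y)\,dy=e^{a\cdot a'}$ and using Lemma 2, we get
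$$\int\frac{(g_1-g_0)^2}{\varphi}=\sum_{i>k}\frac{\|E_{\pi_1}(sZ)^{\otimes i}-E_{\pi_0}(sZ)^{\otimes i}\|^2}{i!}\le4e\cdot e^{-2k^2}\le\frac{4e}{n^2}.$$
Each group thus contributes at most $2/n$ in total variation. The two mixture laws of the whole sample are at distance at most $Cw^{-d}/n+o(1)$, which tends to zero.

An estimate $\hat v$ yields a test by comparing $\int\hat v$ with $v_0/2$. Hence its maximal $L_1$ risk is at least $(1-o(1))v_0/4$. Finally, $\delta^2\ge cn^{-2q/(4q+d)}e^{-4k}$, which gives the result. □

REMARK 1. The proof uses the design only through the counts in the cubes, so it also covers the equidistant design. Some restriction on the design is necessary. In a normal family satisfying (A), take about $nb^d$ replicates at each node of a grid of mesh $b$. Least squares estimates $\theta$ at a node with error of order $(nb^d)^{-1/K}$ in every moment. Piecewise polynomial interpolation, with $b\asymp n^{-1/(Kq+d)}$, then attains Yatracos's bound.

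For the upper bounds we need three preliminary facts. Let $\Delta\subset\mathscr X$ be a cube of side $b$, let $\varepsilon\ge b^q$, and measure distances between functions by the supremum over $\Delta$.

(a) If $\theta,\theta'\in\Theta$ are at distance $\rho\ge C_0\varepsilon$, then $|\theta-\theta'|\ge\rho/4$ on a subcube of side $cb$. Indeed, $\theta-\theta'$ is within $C\varepsilon$ of its Taylor polynomial, to which Markov's inequality for derivatives of polynomials applies.

(b) If $\delta\le\varepsilon\le\rho$, a $\delta$-separated subset of $\Theta$ has at most $\exp\{C\log(2\rho/\delta)+C(\varepsilon/\delta)^{d/q}\}$ elements within distance $\rho$ of any one of them. Indeed, the Taylor polynomials lie in a space of fixed dimension. The remainders, rescaled to $\mathscr X$ and divided by $\varepsilon$, lie in a fixed Hölder ball, whose entropy is given by Kolmogorov and Tihomirov (1959).

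(c) Let $\mathscr N\subset\Theta$ be finite, and suppose a test chooses between any two of its elements at distance at least $C_1\varepsilon$. Let $\mathscr D(\theta)$ be the largest distance from $\theta$ to an element preferred to it, or 0 if there is none. If $\hat\theta$ minimizes $\mathscr D$, its distance to any $\theta_0\in\mathscr N$ is at most $\max\{C_1\varepsilon,\mathscr D(\theta_0)\}$. For if the pair was tested, one of the two lost, and $\mathscr D(\hat\theta)\le\mathscr D(\theta_0)$. This is the selection rule of Birgé (1983, 2006).

PROPOSITION 1. *Let $a\ge1$. Suppose that, for all small $\varepsilon$ and all $s,t\in T$ with $|s-t|\ge C\varepsilon$, any finite mixture $P$ of $\{P_{s'}:|s'-s|\le\varepsilon^a\}$ and any finite mixture $Q$ of $\{P_{t'}:|t'-t|\le\varepsilon^a\}$ satisfy $h^2(P,Q)\ge c|s-t|^K$. Then $\mathscr R_n(r)\le Cn^{-q/(Kq+ad)}$ for $1\le r<\infty$.*

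PROOF. Let $b=1/\lfloor n^{1/(Kq+ad)}\rfloor$, $\varepsilon=b^q$, $\delta=\varepsilon^a$ and $M=(\varepsilon/\delta)^{d/q}$. Then $nb^d\varepsilon^K\ge M\ge1$. Partition $\mathscr X$ into cubes of side $b$. On one such cube $\Delta$, take a maximal $\delta$-separated set $\mathscr N\subset\Theta$, and replace each observation with $X_i\notin\Delta$ by a blank symbol.

To each element of $\mathscr N$ attach the convex hull of the laws of one observation under the $\theta\in\Theta$ within distance $\delta$ of it. For two elements at distance $\rho\ge C_1\varepsilon$, with $C_1$ large, (a) and the hypothesis show that the hulls have squared Hellinger distance at least $cb^d\rho^K$. Le Cam's lemma gives a test with errors at most $\exp\{-cM(\rho/\varepsilon)^K\}$.

Let $\theta_0\in\mathscr N$ be within $\delta$ of the true $\theta$. By (b), for $j$ larger than a constant,
$$P_\theta[\mathscr D(\theta_0)\ge2^j\varepsilon]\le\sum_{i\ge j}\exp\{CM(i+1)-cM2^{iK}\}\le\exp(-c2^{jK}).$$
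By (c), $E_\theta\sup_\Delta|\hat\theta-\theta|^r\le C\varepsilon^r$. Integrating over the cubes completes the proof. □

THEOREM 2. *For every smooth family satisfying* (A), *in any parameter dimension, and $1\le r<\infty$,*
$$\mathscr R_n(r)\le C\,n^{-q/(Kq+d\max(1,K/4))}.$$

PROOF. Let $a=\max(1,K/4)$ and $\delta=\varepsilon^a$. Consider $P=\sum\omega_iP_{s_i}$ with $|s_i-s|\le\delta$, and let $\bar s=\sum\omega_is_i\in T$. The linear terms average to zero, so
$$\sum\omega_if_{s_i}-f_{\bar s}=\sum\omega_i\big(f_{s_i}-f_{\bar s}-(s_i-\bar s)\cdot\dot f_{\bar s}\big).$$
Smoothness and $h^2\le\chi^2$ give $h(P,P_{\bar s})\le C\delta^2\le C\varepsilon^{K/2}$. The same holds for $Q$. By (A),
$$h(P,Q)\ge c(|s-t|-2\delta)^{K/2}-C\varepsilon^{K/2}\ge c'|s-t|^{K/2}$$
once $|s-t|/\varepsilon$ exceeds a constant. Apply Proposition 1. □

COROLLARY 1. *Fix $q$, $d$, $K\ge2$ and $1\le r<\infty$. The relation $\mathscr R_n(r)\asymp n^{-q/(Kq+d)}$ holds for all smooth families of order $K$, in all parameter dimensions, if and only if $K\le4$.*

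COROLLARY 2. *For every $K>4$ and $\eta>0$ there are two normal families of order $K$ on $[0,1]^{6d+7}$ whose Kullback informations have ratio in $[1-\eta,1+\eta]$ at all pairs $s\ne t$, and whose $L_r$ minimax risks, $1\le r<\infty$, have orders $n^{-q/(Kq+d)}$ and $n^{-\beta+o(1)}$.*

PROOF. Take $\mathscr F_0$ and $\mathscr F_\lambda$ with $\lambda>0$ small. It remains only to verify the hypothesis of Proposition 1 for $\mathscr F_0$ with $a=1$. Let $\rho=|s-t|$.

Suppose $\rho$ is attained at a $u$-coordinate. Discard the last coordinate of $Y$. What is left is a normal family in the $u$'s satisfying (A) with exponent 4. The proof of Theorem 2 gives $h^2(P,Q)\ge c\rho^4\ge c\rho^K$.

Suppose $\rho$ is attained at $v$. The means of the last coordinate under the components of $P$ and $Q$ are then separated by a gap of at least $(\rho-2\varepsilon)^{K/2}$. The probabilities of exceeding its midpoint differ by at least $c\rho^{K/2}$, so again $h^2(P,Q)\ge c\rho^K$. □

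We next show that, for polynomial means, the second factor in Theorem 1 has the right form. The *norm* of a polynomial will be the sum of the absolute values of its coefficients. A *semialgebraic family* is the collection of fibres of a single semialgebraic set.

LEMMA 3. *Consider a semialgebraic family of subsets of the closed unit ball $B\subset R^\nu$. There is $C$ such that, for every member $A$ and $0<\gamma\le1/2$, some polynomial $Q$ of degree at most $C\log(1/\gamma)$ and norm at most 1 satisfies*
$$Q\ge e^{-C\log^2(1/\gamma)}\ \text{ on }A,\qquad Q\le-e^{-C\log^2(1/\gamma)}\ \text{ on }A'=\{z\in B:\operatorname{dist}(z,A)\ge\gamma\}.$$

PROOF. Say that $(A,\gamma)$ has property $\Pi_N$ if there are polynomials $g_{ij}$, $1\le i,j\le N$, of degree at most $N$ and norm at most 1, such that $g=\max_i\min_jg_{ij}$ is at least $\gamma^N$ on $A$ and at most $-\gamma^N$ on $A'$. This is a first-order property of $\gamma$ and the parameter of $A$, and it implies $\Pi_{N+1}$. We first show that one $N$ serves for all pairs.

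If not, choose for each $N$ a pair violating $\Pi_N$. By Łoś's theorem, the sequence defines a pair $(A,\gamma)$ over a nonprincipal ultrapower of $R$ that violates every $\Pi_N$. In particular, $A$ and $A'$ are nonempty. Let $O$ be the convex subring of elements bounded in absolute value by $\gamma^{-j}$ for some ordinary integer $j$. By Bröcker's theorem, the closures $\bar A$ and $\bar A'$ of the residues of $A$ and $A'$ are bounded semialgebraic sets. They are disjoint because $\gamma$ is a unit of $O$.

Over the residue field, write $\bar A=\{\max_i\min_j\bar g_{ij}\ge0\}$. This function has a negative maximum on $\bar A'$. After adding a constant and rescaling, the $\bar g_{ij}$ have norm at most $1/2$, and the function is at least $2\bar\eta$ on $\bar A$ and at most $-2\bar\eta$ on $\bar A'$, for some $\bar\eta>0$. Lift $\bar\eta$ and the coefficients to $O$. The residue map preserves order, so $g\ge\eta$ on $A$, $g\le-\eta$ on $A'$, and the norms are at most 1. Since $\eta$ is a positive unit, $\eta\ge\gamma^N$ for all large ordinary $N$. Thus some $\Pi_N$ holds, a contradiction.

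Now fix such an $N$ and a real pair $(A,\gamma)$. Put $\eta=\gamma^N$, $m=\lceil\log_2(1/\eta)\rceil$ and
$$\Gamma(x)=\prod_{j=0}^m(x+2^{-j}),\qquad U(x)=\Gamma(x)^{2N}+(\eta^{m+1}/3)^{2N}.$$
For $\eta\le x\le1$ we have $\Gamma(x)\ge\eta^{m+1}$. Also $|\Gamma(-x)|\le\Gamma(x)/3$, since $x$ is within a factor 2 of some $2^{-j}$. Hence $U(-x)/U(x)\le2\cdot9^{-N}\le1/(2N)$ on $[\eta,1]$, and this ratio is at least $2N$ on $[-1,-\eta]$. It follows that
$$\Psi=\sum_i\Big(\sum_j\frac{U(-g_{ij})}{U(g_{ij})}\Big)^{-1}-1$$
is at least 1 on $A$ and at most $-1/2$ on $A'$.

Multiply $\Psi$ by $\prod_i\sum_jU(-g_{ij})\prod_{j'\ne j}U(g_{ij'})$, which is at least $e^{-Cm^2}$. The product is a polynomial of degree at most $Cm$. Its norm is at most $C$, because the norm is submultiplicative and $\prod_j(1+2^{-j})<e^2$. Dividing by this constant gives $Q$. □

The next lemma reduces the problem on a small cube to a fixed finite dimension. Let $F$ be a polynomial. For a polynomial $P:\mathscr X\to R^p$ of degree at most $\ell$ and $\delta>0$, let $B_P(x)=\{t\in T:|t-P(x)|\le\delta\}$. Call $P$ *admissible* if these boxes are nonempty for all $x\in\mathscr X$.

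LEMMA 4. *There are a finite dimensional space $V\subset L_2(\mathscr X,R^D)$ of bounded functions, a semialgebraic family of sets $S(P,\delta)\subset V$, and constants $c_2,C_2$ with the following properties.*

(i) *If $\theta:\mathscr X\to T$ is continuous and $|\theta-P|\le\delta$, the orthogonal projection of $F\circ\theta$ on $V$ lies in $S(P,\delta)$.*

(ii) *If $P,P'$ are admissible and $\operatorname{dist}(F(B_P(x)),F(B_{P'}(x)))\ge C_2\delta^2$ for all $x$, then $\operatorname{dist}(S(P,\delta),S(P',\delta))\ge c_2\delta^2$.*

PROOF. Let $V$ consist of the piecewise polynomials of degree at most $N$ on a regular grid. Both $N$ and the grid will depend only on $F,\ell,d$. Let $S(P,\delta)$ be the set of $\mu\in V$ such that $\int_\Omega a\cdot\mu\ge\int_\Omega\tau$ whenever $\Omega$ is a grid cube and $a,\tau$ are polynomials of degree at most $N$, with values in $R^D$ and $R$, satisfying
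$$a(x)\cdot F(t)\ge\tau(x)\qquad\text{for all }x\in\Omega,\ t\in B_P(x).$$
This family is semialgebraic by Tarski–Seidenberg, and (i) holds because $a1_\Omega\in V$.

For (ii) we use the following observation twice. Given a cube and a bounded number of polynomials of bounded degree, some cell of a fixed regular subdivision is such that each polynomial is either identically zero or has no zero on the cell. To see this, take a cell where the product of the nonzero polynomials attains its maximal absolute value, and apply Markov's inequality.

Apply the observation to the coordinates $P_i\pm\delta$ and $P_i\pm\delta-1$, and to their analogues for $P'$. On the resulting cell, the corners of $B_P(x)$ and $B_{P'}(x)$ are polynomials in $x$. By Taylor's formula, $F(B_P(x))$ is within Hausdorff distance $C_3\delta^2$ of the convex hull of the images of the corners. Let the $W_i(x)$ be these images translated by all the vectors $(C_3+1)\delta^2s$, $s\in\{-1,1\}^D$. Define the $W'_j(x)$ likewise from $P'$. The convex hull of the $W_i(x)$ contains $F(B_P(x))+[-\delta^2,\delta^2]^D$, and similarly for $P'$. If $C_2$ is large, the two hulls are disjoint.

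Thus, for each $x$ in the cell, the linear system
$$a\cdot W_i(x)-\tau\ge1,\qquad a\cdot W'_j(x)-\tau\le-1\qquad\text{(all }i,j)$$
is feasible. Its matrix has full column rank, so its solution set has a vertex. By Cramer's rule, that vertex times the square of a nonzero determinant is the value at $x$ of one member of a list of polynomial pairs $(a,\tau)$. The length of the list and the degrees are bounded independently of $P,P',\delta$. Take $N$ to be the bound on the degrees.

Apply the observation again, to the components of $a$ and to all $a\cdot W_i-\tau$ and $a\cdot W'_j-\tau$, for all pairs in the list. The two subdivisions define the grid. On the resulting cube $\Omega$, a pair that strictly separates the hulls at one point does so at every point. For this pair $a\ne0$, and $a\cdot s=\sum_i|a_i|$ on $\Omega$ for a fixed sign vector $s$. So for $x\in\Omega$,
$$a\cdot F(t)\ge\tau+\delta^2a\cdot s\quad(t\in B_P(x)),\qquad -a\cdot F(t')\ge-\tau\quad(t'\in B_{P'}(x)).$$
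For $\mu\in S(P,\delta)$ and $\mu'\in S(P',\delta)$, equivalence of norms on polynomials now gives
$$\int_\Omega a\cdot(\mu-\mu')\ge\delta^2\int_\Omega\sum_i|a_i|\ge c_2\delta^2\|a1_\Omega\|_{L_2}.$$
The Cauchy–Schwarz inequality proves (ii). □

THEOREM 3. *For every normal family with polynomial mean satisfying* (A) *with $K>4$, there is $c>0$ such that*
$$\mathscr R_n(\infty)\le n^{-\beta}\exp(-c\sqrt{\log n}).$$

PROOF. Let $\Lambda=\exp(\kappa\sqrt{\log n})$, with $\kappa>0$ to be chosen. Take a power of two $w\asymp(n\Lambda^2)^{-1/(4q+d)}$, and let $\delta=Cw^q$ bound the Taylor remainders of elements of $\Theta$ on cubes of side $w$. Put
$$\varepsilon=\delta^{4/K}\log n,\qquad \sigma=(nw^d)^{-1/2}\log n,\qquad \gamma=c_2\delta^2/\sigma\asymp(\Lambda\log n)^{-1}.$$
Let $b$ be the largest power of two with $b^q\le\varepsilon$. Because $K>4$, we have $\delta=o(\varepsilon)$ and $b/w\ge n^c$.

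On each dyadic cube $\Delta$ of side $b$, take a maximal $\varepsilon$-separated set $\mathscr N\subset\Theta$. By (b) it has at most $n^C$ elements. Fix $\theta_0,\theta_1\in\mathscr N$ at distance at least $C_1\varepsilon$, where $C_1=\max(C_0,40)$. We test between the hypotheses $\mathscr H_\iota$ that $\theta$ is within $\varepsilon$ of $\theta_\iota$ on $\Delta$. By (a), $|\theta_0-\theta_1|\ge10\varepsilon$ on $M\ge n^{c_3}$ dyadic cubes $J\subset\Delta$ of side $w$, where $c_3\in(0,1]$ does not depend on $\kappa$. Each of these cubes will cast a slightly biased vote.

Rescale $J$ to $\mathscr X$. Let $\mu$ be the projection of $F\circ\theta$ on $V$, identified with $R^\nu$ through an orthonormal basis $e_1,\dots,e_\nu$. Let $A_J$ be the union of the sets $S(P,\delta)$ over admissible $P$ within $2\varepsilon$ of the Taylor polynomial of $\theta_0$.

Under $\mathscr H_0$, Lemma 4(i) gives $\mu\in A_J$. Under $\mathscr H_1$, let $P'$ be the Taylor polynomial of $\theta$. For each $P$ in the union, the boxes $B_P(x)$ and $B_{P'}(x)$ are at distance at least $7\varepsilon-4\delta\ge\varepsilon$. By (A), their images are at distance at least $c\varepsilon^{K/2}\ge C_2\delta^2$. Lemma 4 then gives $\operatorname{dist}(\mu,A_J)\ge\gamma\sigma$.

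The sets $B\cap\sigma^{-1}(A_J-y)$, $y\in R^\nu$, belong to one semialgebraic family, whose parameters are $\delta,\varepsilon,\sigma,y$ and the Taylor polynomial of $\theta_0$. For large $n$, $\log(1/\gamma)\le2\kappa\sqrt{\log n}$. Lemma 3 therefore supplies polynomials $Q_y$ of degree at most $k=\lceil C\kappa\sqrt{\log n}\rceil$ with margin at least $n^{-C_4\kappa^2}$, where $C_4$ does not depend on $\kappa$. Fix $\kappa$ by $8C_4\kappa^2=c_3$.

With probability $1-o(1/n)$, every dyadic cube of side $w$ holds at least $nw^d/2$ design points. Condition on an assignment of observations to cubes with this property. Split the observations in $J$ into $k+1$ nearly equal groups. Averaging $(e_1(X)\cdot Y,\dots,e_\nu(X)\cdot Y)$ over each group, with $X$ rescaled, gives independent unbiased estimates $\hat\mu_0,\dots,\hat\mu_k$ of $\mu$. The summands are uniformly sub-Gaussian, so
$$E\|\hat\mu_j-\mu\|^2\le\frac{Ck\sigma^2}{\log^2n},\qquad P\big[\max_j\|\hat\mu_j-\mu\|>\sigma/2\big]\le Cke^{-c(\log n)^2/k}=o(n^{-2}).\tag{2}$$

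Round $\hat\mu_0$ to a lattice point $y$ with $\|y-\hat\mu_0\|\le\sigma/2$, so that only countably many $Q_y$ are needed. Put $z=(\mu-y)/\sigma$ and $\hat z_j=(\hat\mu_j-y)/\sigma$. Form $\hat Q$ from $Q_y$ by replacing each monomial $z_{i_1}\cdots z_{i_m}$ with $\hat z_{1,i_1}\cdots\hat z_{m,i_m}$.

By (2), $z\in B$ with probability $1-o(n^{-2})$. Given such a $y$, we have $E\hat Q=Q_y(z)$ and $E\hat Q^2\le2^k$, and $|\hat Q|\le2^k$ with probability $1-o(n^{-2})$. Let the vote $\xi_J$ be $2^{-k}\hat Q$ truncated to $[-1,1]$. By the Cauchy–Schwarz inequality, truncation changes the conditional mean by $o(1/n)$. Since $2^k=n^{o(1)}$,
$$E\xi_J\ge n^{-c_3/4}\ \text{ under }\mathscr H_0,\qquad E\xi_J\le-n^{-c_3/4}\ \text{ under }\mathscr H_1 .$$

The votes are conditionally independent. By Hoeffding's inequality, the test based on the sign of $\sum_J\xi_J$ errs with probability at most $\exp(-n^{c_3/2}/2)$. There are at most $n^C$ tests over all cubes $\Delta$. Rule (c) therefore gives $\|\hat\theta-\theta\|_\infty\le(C_1+1)\varepsilon$ with probability $1-o(1/n)$, and the loss never exceeds 1. As $\varepsilon\asymp n^{-\beta}\Lambda^{-2\beta}\log n$, the theorem follows. □

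COROLLARY 3. *Let $K\ge6$ be even and $0<\lambda\le\lambda_0$. For the family $\mathscr F_\lambda$, all $q,d$ and $1\le r\le\infty$,*
$$n^{-\beta}e^{-C\sqrt{\log n}}\le\mathscr R_n(r)\le n^{-\beta}e^{-c\sqrt{\log n}}.$$
*In particular, its minimax risk is not of order $n^{-a}(\log n)^{a'}$ for any $a,a'$.*

EXAMPLE 1. Let $K=8$, $q=1$ and $d=4$. Yatracos's bound is $n^{-1/12}$, and estimating the density first gives $n^{-1/24}$. Every smooth family of order 8 has $L_r$ risk $O(n^{-1/16})$ for $r<\infty$. The family $\mathscr F_0$ has minimax exponent $1/12$, while $\mathscr F_\lambda$ has exponent $1/16$ for every small $\lambda>0$.

REMARK 2. The singularity used in Theorem 1 lies at a corner of $T$. When $K/2$ is an odd integer and $q>d/(K-4)$, it can be placed in the interior. Take the cube $[-1,1]^p$ and append to $F_\lambda$ the powers $(u^{(l)}_i)^{K/2}$ of all the $u$-coordinates. The function $H$ is still Lipschitz in $G$, and $|a-a'|^m\le2^{m-1}|a^m-a'^m|$ for odd $m$, so the order is still $K$. Replacing the appended responses by pure noise changes either mixture law by at most $C(nw^{Kq})^{1/2}=o(1)$ in total variation. The bound of Theorem 1 therefore holds for this family too.
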